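# Sharp Generalization Bounds for Momentum Schemes Beyond the Quadratic–Gaussian Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how the hyperparameters of Quasi-Hyperbolic Momentum (QHM) control generalization, with and without fine-tuning. Sun, Huai, Jha and Zhang gave a PAC-Bayesian bound for QHM that requires a quadratic risk, Gaussian noise, stationarity and an expansion in the learning rate. We remove all four requirements. Our bound holds at every iteration and for all hyperparameters, for smooth nonconvex mini-batch objectives and additive noise of finite Fisher information. It depends on the Hessian eigenvalues along the trajectory. Below an explicit learning rate, and with weight decay, its curvature term is bounded by a Hessian trace, uniformly in time and dimension. We also determine the exact worst-case entropy of the iterates under a Hessian upper bound, and construct problems whose generalization gap matches the leading term of our bound within a factor $\sqrt{2/\pi}$. The main tool is an entropy power inequality for nonlinear recursions with memory.

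**KEYWORDS:** Momentum; Nonconvex Learning; PAC-Bayes; Entropy Power Inequality; Fine-tuning

## 1 INTRODUCTION

Neural networks are commonly trained by stochastic gradient descent (SGD) with momentum. QHM [17] describes many such schemes with three hyperparameters $(\alpha,\beta,\nu)$, including stochastic heavy ball (SHB) and Nesterov's accelerated gradient (NAG). The main theorem of Sun et al. [24, Theorem 3] connects these hyperparameters to generalization. It models the risk as quadratic and the noise as Gaussian, so that the stationary law is Gaussian. It then expands the divergence from a Gaussian prior in powers of $\alpha$.

That divergence consists of a squared distance and an entropy. The distance can be measured on any model. The entropy is the obstacle to a general theorem, because the law of QHM on a nonconvex objective has no closed form. Maclaurin et al. [18] tracked the entropy of plain gradient descent and named momentum and added noise as two difficult extensions. Later time-uniform bounds use a Gibbs stationary law [12], or pay for squared gradients divided by the noise variance [7, 20].

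We bound the entropy directly. Our contributions are:

- **An entropy power inequality for nonlinear recursions with memory** (Theorem 1). It needs no convexity, and the Jacobians at different steps need not commute.
- **A generalization bound for QHM on nonconvex objectives** (Theorem 2), valid at every iteration and every $(\alpha,\beta,\nu)$, with anisotropic and non-Gaussian noise. Corollary 5.1 gives a version for fine-tuning whose curvature term is free of time and dimension.
- **Matching examples for every $(\alpha,\beta,\nu)$** (Theorem 3). The worst-case entropy is determined by the impulse response of scalar QHM, truncated where it first stops being positive.

Section 2 gives the setting. Sections 3 and 4 state the entropy and generalization bounds. Section 5 draws consequences for tuning, Section 6 shows tightness, and Section 7 discusses related work. Proofs are in the Appendix (Section 9).

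## 2 BACKGROUND

### 2.1 Training With and Without a Source Task

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample with $n\ge8$, and let $\mathrm{err}(\theta,z)\in[0,1]$ be a measurable test loss. For a distribution $Q$ on $\mathbb R^d$, let $\mathcal R(Q)$ and $\hat{\mathcal R}(Q)$ be the population and empirical risks averaged over $\theta\sim Q$.

The prior is $P=\mathcal N(\theta_P,\lambda_0I)$, chosen independently of $S$. In learning from scratch, $\theta_P$ is any fixed point. In fine-tuning, it is the parameter learned on an independent source task. Training starts from an isotropic Gaussian $\theta_0$ with covariance $\sigma_0^2I$, where $\sigma_0>0$.

We write $\mathrm{Ent}(X)$ for differential entropy and $N(X)=e^{2\mathrm{Ent}(X)/d}/(2\pi e)$ for entropy power. The eigenvalues of a symmetric matrix are ordered as $\lambda_1\ge\dots\ge\lambda_d$.

### 2.2 Momentum Schemes

For $\alpha>0$, $\beta\in[0,1)$, $\nu\in[0,1]$ and $m_0=0$, QHM is

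$$m_{j+1}=\beta m_j+(1-\beta)\hat g_j,\qquad \theta_{j+1}=\theta_j-\alpha\big[(1-\nu)\hat g_j+\nu m_{j+1}\big].$$

The choices $\nu=0,1,\beta$ give SGD, SHB and NAG. We take $\hat g_j=\nabla f_j(\theta_j)+\xi_j$, where $f_j$ is the mini-batch training objective, including any penalty.

**Definition 1 (Regular noise).** For $C\succ0$, a random vector $\xi$ is *$C$-regular* if it has a finite second moment and a positive $C^1$ density $q$ with $\mathbb E[\nabla\log q(\xi)^TC\,\nabla\log q(\xi)]\le d$.

Examples are $\mathcal N(0,C)$, its sum with any independent square-integrable vector, and suitably scaled logistic laws or Student laws of finite variance.

**Assumption 1.** *Given $S$, the following hold.*

1. *Each $f_j$ is drawn from a finite family of $C^3$ functions with bounded Hessians, and $\nabla^2f_j\preceq LI$ for some $L>0$.*
2. *Each $\xi_j$ is $(\Sigma/n_b)$-regular.*
3. *The sequence $(f_j)$, the point $\theta_0$, and $\xi_0,\xi_1,\dots$ are mutually independent.*

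Here $n_b$ is the batch size, as in [24], and we put $\sigma^2=\det(\Sigma/n_b)^{1/d}$. Both $L$ and $\Sigma$ may depend on $S$. No lower bound on the Hessian enters our estimates. The model used in the calculations of [24] is the case of one quadratic $f_j=f$ and $\xi_j\sim\mathcal N(0,\Sigma/n_b)$.

Set

$$\eta=\alpha(1-\nu\beta),\qquad \gamma=\frac{1-\beta}{1-\nu\beta}\in(0,1],\qquad b=\nu\beta\gamma,$$

and define the running average $\bar\theta_0=\theta_0$, $\bar\theta_{l+1}=(1-\gamma)\bar\theta_l+\gamma\theta_l$. Since $b+1-\gamma=\beta$ and $b\eta=\alpha\nu\beta(1-\beta)$, induction gives $-\alpha\nu\beta m_l=b(\theta_l-\bar\theta_l)$. Hence

$$\theta_{l+1}=\theta_l-\eta\hat g_l+b(\theta_l-\bar\theta_l)=\chi_l\theta_l-\eta\hat g_l-\sum_{i<l}c_{li}\theta_i,\tag{1}$$

where $\chi_0=1$, $\chi_l=1+b$ for $l\ge1$, and all $c_{li}\ge0$. The sign of the coefficients $c_{li}$ is the property of momentum on which our argument rests.

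## 3 ENTROPY OF MOMENTUM SCHEMES

### 3.1 General Recursions with Memory

For any coefficients $c_{li}\ge0$, consider the recursion in $\mathbb R^d$

$$x_0=\varepsilon_0,\qquad x_{l+1}=F_l(x_l)-\sum_{i<l}c_{li}x_i+\varepsilon_{l+1},\quad 0\le l<k.\tag{2}$$

For $\mu\in\mathbb R^k$, let $\Delta_j(\mu)$ be the coefficient of $\varepsilon_j$ in $x_k$ when $d=1$ and $F_l(x)=\mu_lx$. In particular $\Delta_k=1$. Call $\mu$ *admissible* if $\Delta_j(\mu)>0$ for all $0\le j\le k$.

**Theorem 1.** *Let $\mu$ be admissible. Let each $F_l$ be $C^2$, with a bounded symmetric Jacobian $DF_l\succeq\mu_lI$. Let the $\varepsilon_j$ be independent and $C_j$-regular, and put $\sigma_j^2=(\det C_j)^{1/d}$. Define*

$$\mu^{(i)}=\big(\lambda_i(DF_l(x_l))\big)_{l<k},\qquad W_j=\prod_{i=1}^d\Delta_j(\mu^{(i)}).$$

*Then*

$$N(x_k)\ \ge\ \sum_{j=0}^k\sigma_j^2\exp\Big(\frac2d\,\mathbb E\log W_j\Big).\tag{3}$$

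The theorem compares a nonlinear system with $d$ scalar linear systems, the $i$-th of which sees the $i$-th eigenvalue at every step. Equality holds when $F_l(x)=\mu_lx$ and the noise is isotropic Gaussian.

### 3.2 The Response of QHM

Fix $k\ge1$. For a curvature sequence $h=(h_0,\dots,h_{k-1})$, define

$$w_j(h)=\Delta_j\big((\chi_l-\eta h_l)_{l<k}\big),$$

with the coefficients of (1). This is the response at time $k$ of scalar QHM, on the objectives $h_lx^2/2$, to a unit impulse at time $j$. We write $w_j(a)$ when every $h_l$ equals $a$. Let

$$s=\min\{j\ge0:\ w_j(L),\dots,w_k(L)>0\},\qquad \vartheta=\frac{\alpha L\,(1+\sqrt{\nu\beta})^2}{1-\beta}.$$

**Lemma 1.** *If $\vartheta<1$, then $s=0$ for every $k$. Moreover, whenever all entries of $h$ are at most $L$ and $j\le l<k$,*

$$0\le-\frac{\partial\log w_j(h)}{\partial h_l}\le\frac{\alpha}{1-\vartheta}.$$

The learning-rate condition in the nonconvex convergence result of [24, Theorem 2] implies $\vartheta<1$, because $(1+\sqrt{\nu\beta})^2\le2+2\nu\beta<3+2\nu^2\beta^2$.

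## 4 GENERALIZATION ON NONCONVEX OBJECTIVES

Let $Q_k$ be the law of $\theta_k$ given $S$. In this section and the next, expectations and entropies are conditional on $S$. Put $H_l=\nabla^2f_l(\theta_l)$, $h^{(i)}=(\lambda_i(H_l))_{l<k}$, and $\sigma_j^2=\eta^2\sigma^2$ for $j\ge1$. Define

$$V_k=\sum_{j=s}^k\sigma_j^2\exp\Big(\frac2d\,\mathbb E\sum_{i=1}^d\log w_j(h^{(i)})\Big),\qquad V_k^*=\sum_{j=s}^k\sigma_j^2\,w_j(L)^2.$$

We can now state the main theorem.

**Theorem 2.** *Under Assumption 1, $N(\theta_k)\ge V_k\ge V_k^*$. Consequently*

$$KL(Q_k\|P)\le\mathcal K_k:=\frac{\mathbb E\|\theta_k-\theta_P\|^2}{2\lambda_0}-\frac d2+\frac d2\log\frac{\lambda_0}{V_k}.\tag{4}$$

*With probability at least $1-\delta$ over $S$, simultaneously for all $k\ge1$ and all $(\alpha,\beta,\nu)$,*

$$|\mathcal R(Q_k)-\hat{\mathcal R}(Q_k)|\le\sqrt{\frac{\mathcal K_k+\log(2\sqrt n/\delta)}{2n}}.\tag{5}$$

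*This covers both learning from scratch and fine-tuning.*

**Remark 4.1 (Connection to the quadratic bound).** The divergence in [24, Theorem 3] has the form (4), with the second moment expanded in $\alpha$ and $V_k^d$ replaced by $(\alpha/2n_b)^d\det(\Sigma A^{-1})$. Here $A\succ0$ is the Hessian of the quadratic risk.

Theorem 2 recovers this determinant. In that model, the coordinates in an eigenbasis of $A$ follow separate scalar recursions. Use the chain rule for entropy, and condition each coordinate on the initial values and noise of the earlier coordinates. The conditional noise variances multiply to $\det(\Sigma/n_b)$. For $\vartheta<1$, the case $d=1$ of the theorem therefore gives

$$N(\theta_k)^d\ge\det(\Sigma/n_b)\prod_{i=1}^d\Big(\eta^2\sum_{j=1}^kw_j(\lambda_i(A))^2\Big).$$

As $k\to\infty$, the $i$-th factor tends to the stationary variance of scalar QHM with unit noise, which is $\alpha/(2\lambda_i(A))+O(\alpha^2)$ [11].

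When $\vartheta<1$, one statistic of the spectrum suffices. Write $X_+$ for the positive part of a symmetric matrix.

**Corollary 4.1.** *Suppose $\vartheta<1$, $a\in[0,L]$, and $\mathbb E\operatorname{tr}(H_l-aI)_+\le\tau$ for all $l<k$. Then*

$$V_k\ge\sum_{j=0}^k\sigma_j^2w_j(a)^2\exp\Big(-\frac{2\alpha\tau(k-j)}{(1-\vartheta)d}\Big).\tag{6}$$

*In particular, for $a=0$,*

$$V_k\ge\alpha^2\sigma^2\sum_{t=0}^{k-1}(1-\nu\beta^{t+1})^2\exp\Big(-\frac{2\alpha\tau t}{(1-\vartheta)d}\Big).\tag{7}$$

**Remark 4.2 (Why a trace replaces the determinant).** Fix $\tau>0$, and let $k\to\infty$ and then $\alpha\to0$. The right side of (7) is asymptotic to $\alpha\sigma^2/(2\tau/d)$. This is the expression of [24] with the geometric mean curvature $(\det A)^{1/d}$ replaced by the arithmetic mean $\tau/d$.

The change is necessary. Run SGD in $\mathbb R^2$ with isotropic Gaussian noise, on quadratics whose Hessians alternate between $\operatorname{diag}(a,a')$ and $\operatorname{diag}(a',a)$, where $a,a'>0$. In the same limit, each coordinate has variance asymptotic to $\alpha\sigma^2/(a+a')$, which matches (7).

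## 5 CONSEQUENCES FOR TUNING

### 5.1 A penalty toward the source weights removes the dimension from the curvature term

Suppose $f_j$ is a data term plus $\frac a2\|\theta-\theta_P\|^2$. Then $H_j-aI$ is the Hessian of the data term. Put $v_k=\sum_{j=0}^k\sigma_j^2w_j(a)^2$.

**Corollary 5.1.** *In Corollary 4.1, let $a>0$ and $\sigma_0^2\le\alpha\sigma^2/a$. Suppose $v_k$ does not depend on $S$, and take $\lambda_0=v_k$. Then*

$$\mathcal K_k\le\frac{\mathbb E\|\theta_k-\theta_P\|^2-dv_k}{2v_k}+\frac{16\,\tau}{(1-\vartheta)\,a}.$$

Given $\tau$, the last term does not depend on $k$, $d$, the gradient norms, the noise level or the condition number of $\Sigma$. Momentum enters it only through $\vartheta$. With centered isotropic Gaussian noise and $\mathbb E\theta_0=\theta_P$, a coordinate that the data term ignores contributes zero to both terms.

### 5.2 The ratio $n_b/\alpha$ keeps its role

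In the limit of Remark 4.2, the lower bound on $V_k$ is $\frac{\alpha}{n_b}\cdot\frac{d(\det\Sigma)^{1/d}}{2\tau}$. At equal distance and Hessian trace, a smaller ratio $n_b/\alpha$ thus gives a smaller bound. This extends a conclusion of [13, 24] to nonconvex objectives.

### 5.3 Taking $\beta\to1$ in SHB is costly in the worst case

Let $\nu=1$, fix $\alpha$ and $L$, and let $\beta\to1$. For $t<k$, solving the scalar recursion gives

$$w_{k-t}(L)=\beta^{t/2}\frac{\sin((t+1)\omega)}{\sin\omega},\qquad 2\sqrt\beta\cos\omega=1+\beta-\eta L.$$

Here $\omega^2\sim\alpha(1-\beta)L$, so $\beta^t\to1$ uniformly for $t\le\pi/\omega$. For $k>\pi/\omega$, a Riemann sum gives

$$V_k^*\sim\frac{\pi\eta^2\sigma^2}{2\omega^3}\sim\frac{\alpha\sigma^2}{2L}\cdot\pi\sqrt{\frac{1-\beta}{\alpha L}}\ \longrightarrow\ 0.$$

The determinant in [24] does not depend on $\beta$, so it does not show this loss of entropy. By Theorem 3 below, the loss does occur on nonconvex objectives. Keeping $\nu<1$ prevents the collapse, since $V_k^*\ge\sigma_k^2\ge\alpha^2(1-\nu)^2\sigma^2$.

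## 6 TIGHTNESS OF THE BOUND

Let $\mathcal K_k^*\ge\mathcal K_k$ denote the expression (4) with $V_k^*$ in place of $V_k$.

**Theorem 3.** *Fix any $(\alpha,\beta,\nu)$, $L$, $k$, $\sigma_0$, $\sigma$ and $\epsilon>0$, and let the noise be $\mathcal N(0,\sigma^2I)$.*

*(a) In every dimension, there is a single objective $f_j=f$ satisfying Assumption 1 for which $N(\theta_k)\le(1+\epsilon)V_k^*$.*

*(b) For every $n$ and $K>0$, there are a dimension, a data distribution, a per-example training loss, a $\{0,1\}$-valued test loss and a prior such that full-batch QHM satisfies Assumption 1 and*

$$\mathbb E_S\,\mathcal K_k^*\le K+\epsilon,\qquad \mathbb E_S\big[\mathcal R(Q_k)-\hat{\mathcal R}(Q_k)\big]\ge\operatorname{erf}\Big(\sqrt{\frac K{4n}}\Big)-\epsilon.$$

By (a) and Theorem 2, $V_k^*$ is exactly the infimum of $N(\theta_k)$ under Assumption 1. In (b), the error function is asymptotic to $\sqrt{K/(\pi n)}$ as $K/n\to0$, while the leading term of (5) is $\sqrt{K/(2n)}$.

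## 7 RELATED WORK

### 7.1 Generalization of noisy and momentum methods

The bounds in [13, 24] and the covariance calculations in [11, 16] use a quadratic risk. For nonconvex noisy momentum, the bounds in [15, 21] accumulate a cost at every step, and the analysis in [10] involves a spectral gap that can be exponentially small. Algorithmic stability of momentum is studied in [14, 22].

Harel et al. [12] prove a time-uniform bound in terms of the Gibbs potential of a stationary law, and make it explicit for continuous Langevin dynamics. Discrete QHM with anisotropic noise has no known potential of this kind in general. Mou et al. [20] and Dupuis et al. [7] obtain time-uniform bounds for regularized Langevin algorithms from gradient norms.

For Langevin methods, the divergence bounds in these three works are linear in the inverse temperature. At fixed prior, distance and curvature, (4) is logarithmic in it, and also allows momentum and non-Gaussian noise. Our bound does not dominate theirs in every regime. In particular, [12] needs neither a Hessian bound nor a distance term.

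### 7.2 Entropy of optimization iterates

The closest approach is to sum log-Jacobians along the trajectory, as in Maclaurin et al. [18] and the PAC-Bayesian bounds of Clerico et al. [4], who also treat momentum. These estimates draw on the entropy of the initialization alone, so they keep deteriorating while the dynamics contracts. Theorem 1 accounts for the entropy supplied at every step.

Proving entropy power inequalities by transport to a Gaussian and conditioning is due to Rioul [23]. Expanding a block determinant over closed walks is the device behind diamagnetic inequalities [3]. The test in Theorem 3(b) is a standard tracing statistic [8]. To our knowledge, the new ingredients are the determinant inequality of Lemma 2 and its use with successive conditional transports.

## 8 CONCLUSIONS

We extended the PAC-Bayesian analysis of QHM to nonconvex objectives, non-Gaussian noise, finite time and finite learning rate, and found the exact worst-case entropy for all hyperparameters. Three limitations remain. The bound needs an independent regular noise component: mini-batch sampling is allowed, but is credited with no entropy. As in [24], the distance from the prior mean stays in the bound. Finally, the trace corollaries require $\vartheta<1$, although Theorems 2 and 3 do not.

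## REFERENCES

[1] A. Berman and R. Plemmons. 1994. *Nonnegative Matrices in the Mathematical Sciences*. SIAM.

[2] R. Bhatia. 1997. *Matrix Analysis*. Springer.

[3] D. Brydges, J. Fröhlich, and E. Seiler. 1979. On the construction of quantized gauge fields I. *Annals of Physics* 121.

[4] E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj, and A. Doucet. 2022. Generalisation under gradient descent via deterministic PAC-Bayes. arXiv:2209.02525.

[5] D. Cordero-Erausquin and A. Figalli. 2019. Regularity of monotone transport maps between unbounded domains. arXiv:1902.07621.

[6] A. Dembo, T. Cover, and J. Thomas. 1991. Information theoretic inequalities. *IEEE Trans. Inf. Theory* 37.

[7] B. Dupuis, M. Haddouche, G. Deligiannidis, and U. Simsekli. 2025. Generalization bounds for Markov algorithms through entropy flow computations. arXiv:2502.07584.

[8] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. 2015. Robust traceability from trace amounts. In *FOCS*.

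[9] J. Fontbona, H. Guérin, and S. Méléard. 2008. Measurability of optimal transportation and strong coupling of martingale measures. arXiv:0809.1111.

[10] X. Gao, M. Gürbüzbalaban, and L. Zhu. 2018. Global convergence of stochastic gradient Hamiltonian Monte Carlo for non-convex stochastic optimization. arXiv:1809.04618.

[11] I. Gitman, H. Lang, P. Zhang, and L. Xiao. 2019. Understanding the role of momentum in stochastic gradient methods. In *NeurIPS*.

[12] I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, and D. Soudry. 2025. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. In *NeurIPS*.

[13] F. He, T. Liu, and D. Tao. 2019. Control batch size and learning rate to generalize well. In *NeurIPS*.

[14] Y. Lei, Z. Wang, and X. Yuan. 2026. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517.

[15] J. Li, X. Luo, and M. Qiao. 2020. On generalization error bounds of noisy gradient methods for non-convex learning. In *ICLR*.

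[16] K. Liu, L. Ziyin, and M. Ueda. 2020. Noise and fluctuation of finite learning rate stochastic gradient descent. arXiv:2012.03636.

[17] J. Ma and D. Yarats. 2019. Quasi-hyperbolic momentum and Adam for deep learning. In *ICLR*.

[18] D. Maclaurin, D. Duvenaud, and R. Adams. 2015. Early stopping is nonparametric variational inference. arXiv:1504.01344.

[19] A. Maurer. 2004. A note on the PAC Bayesian theorem. arXiv:cs/0411099.

[20] W. Mou, L. Wang, X. Zhai, and K. Zheng. 2018. Generalization bounds of SGLD for non-convex learning: two theoretical viewpoints. In *COLT*.

[21] A. Pensia, V. Jog, and P.-L. Loh. 2018. Generalization error bounds for noisy, iterative algorithms. arXiv:1801.04295.

[22] A. Ramezani-Kebrya, K. Antonakopoulos, V. Cevher, A. Khisti, and B. Liang. 2018. On the generalization of stochastic gradient descent with momentum. arXiv:1809.04564.

[23] O. Rioul. 2016. Yet another proof of the entropy power inequality. arXiv:1606.05969.

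[24] J. Sun, M. Huai, K. Jha, and A. Zhang. 2022. Demystify hyperparameters for stochastic optimization with transferable representations. In *KDD*.

## 9 APPENDIX

We use the following known results.

**(F1) M-matrices** [1, Chapter 6]. For a real square matrix $M$ with nonpositive off-diagonal entries, the following are equivalent:

- all trailing principal minors are positive;
- all principal minors are positive;
- $Mu>0$ for some vector $u>0$;
- $M^{-1}$ exists and is entrywise nonnegative.

We then call $M$ an M-matrix. The property passes to principal submatrices and survives an increase of the diagonal. Such an increase cannot lower any principal minor.

**(F2) Eigenvalues** [2]. For positive definite $X_1,\dots,X_r$, Horn's singular value inequalities give $\operatorname{tr}(X_1\cdots X_r)\le\sum_i\lambda_i(X_1)\cdots\lambda_i(X_r)$. For symmetric $A$ and $\Phi\succ0$, Lidskii's theorem says that $(\lambda_i(A+\Phi)-\lambda_i(A))_i$ is majorized by $(\lambda_i(\Phi))_i$. These differences are therefore positive, and their product is at least $\det\Phi$.

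**(F3) Entropy** [6]. If $\varepsilon$ is $C$-regular and $Z\sim\mathcal N(0,tC)$ is independent of it, then

$$N(\varepsilon)\ge(\det C)^{1/d},\qquad \mathrm{Ent}(\varepsilon+Z)-\mathrm{Ent}(\varepsilon)\le\tfrac d2\log(1+t).$$

After reducing to $C=I$, the first statement is Stam's isoperimetric inequality. For the second, the Blachman–Stam inequality bounds the Fisher information of $\varepsilon+Z$ by $d/(1+t)$, and one integrates de Bruijn's identity.

**(F4) Transport.** Between two positive, locally $\frac12$-Hölder probability densities on $\mathbb R^d$, the Brenier map is a $C^{1,1/2}_{\rm loc}$ diffeomorphism of $\mathbb R^d$ [5, Corollary 5]. It is the gradient of a convex function, so its Jacobian is positive definite. If the measures have finite second moments and depend measurably on a parameter, the map can be chosen jointly measurable [9, Theorem 1.1].

**(F5) PAC-Bayes** ([19] with Pinsker's inequality). With probability at least $1-\delta$, every $Q$ satisfies

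$$2n\,(\mathcal R(Q)-\hat{\mathcal R}(Q))^2\le KL(Q\|P)+\log(2\sqrt n/\delta).$$

### 9.1 Proof of Theorem 1

The idea is to condition on part of the noise, so that each noise vector becomes a monotone function of the current iterate. The last iterate is then a diffeomorphic image of the first, and a determinant inequality controls the Jacobian. We prove that inequality first.

Let $\Omega$ be the $k\times k$ matrix, indexed from $0$, with $\Omega_{l,l+1}=1$, $\Omega_{li}=c_{li}$ for $i<l$, and zeros elsewhere. Put $M(\mu)=\operatorname{diag}(\mu)-\Omega$. For $d\times d$ matrices $B_l$, define

$$J_0=I,\qquad J_{l+1}=B_lJ_l-\sum_{i<l}c_{li}J_i.\tag{8}$$

If $\Omega_m$ is the leading $m\times m$ part of $\Omega$, then

$$\det J_m=\det\big(\operatorname{diag}(B_0,\dots,B_{m-1})-\Omega_m\otimes I\big).\tag{9}$$

To see this, add to the first block column the $l$-th block column multiplied on the right by $J_l$, for each $1\le l<m$. The first block column becomes $(0,\dots,0,J_m)$. The complementary upper-right part is block triangular with diagonal blocks $-I$. The total sign is $(-1)^{(m-1)(d^2+d)}=1$.

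The scalar case of (9), started at time $j$, shows that $\Delta_j(\mu)$ is the principal minor of $M(\mu)$ on the indices $j,\dots,k-1$. Thus $\mu$ is admissible exactly when $M(\mu)$ is an M-matrix. In that case every $\mu_l$ is positive, and we fix $u>0$ with

$$(\Omega u)_l<\mu_lu_l\quad\text{for all }l.\tag{10}$$

**Lemma 2.** *Let $\mu$ be admissible, let $A_l\succeq\mu_lI$ and $\Phi_l\succ0$ be symmetric, and take $B_l=A_l+\Phi_l$ in (8). Put $\mu^{(i)}=(\lambda_i(A_l))_l$ and $W_j=\prod_i\Delta_j(\mu^{(i)})$. Then every $\det J_m$ is positive, and*

$$(\det J_k)^{1/d}\ge W_0^{1/d}+\sum_{j=1}^k\big(W_j\det\Phi_{j-1}\det J_{j-1}\big)^{1/d}.$$

*Proof.* By (10), the matrix $\operatorname{diag}(B_l^{-1})_{l<m}(\Omega_m\otimes I)$ is a strict contraction for the norm $\max_l\|x_l\|/u_l$. Hence (9) is positive, and we have the absolutely convergent expansion

$$\log\det J_m=\sum_{l<m}\log\det B_l-\sum_{r\ge1}\frac1r\sum_{l_1,\dots,l_r<m}\Omega_{l_1l_2}\cdots\Omega_{l_rl_1}\operatorname{tr}\big(B_{l_1}^{-1}\cdots B_{l_r}^{-1}\big).$$

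Let $y^{(i)}_m>0$ solve the scalar version of (8) with $\lambda_i(B_l)$ in place of $B_l$. Its logarithm has the corresponding scalar expansion.

Subtract the expansion for $m$ from the one for $k$. The closed walks that remain are those that visit an index at least $m$, and their weights $\Omega_{l_1l_2}\cdots\Omega_{l_rl_1}$ are nonnegative. Applying the trace inequality of (F2) to each of them gives

$$\frac{\det J_k}{\det J_m}\ge\prod_{i=1}^d\frac{y_k^{(i)}}{y_m^{(i)}},\qquad 0\le m\le k.\tag{11}$$

Put $\phi_l^{(i)}=\lambda_i(B_l)-\lambda_i(A_l)>0$. Regard $\phi_l^{(i)}y_l^{(i)}$ as an input at time $l+1$ to the scalar recursion with coefficients $\mu^{(i)}$. Linearity gives

$$y_k^{(i)}=\Delta_0(\mu^{(i)})+\sum_{j=1}^k\Delta_j(\mu^{(i)})\,\phi_{j-1}^{(i)}\,y_{j-1}^{(i)}.$$

All terms are positive. Divide by $y_k^{(i)}$, average over $i$, and apply the arithmetic–geometric mean inequality to each term:

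$$1\ge\Big(\frac{W_0}{\prod_iy_k^{(i)}}\Big)^{1/d}+\sum_{j=1}^k\Big(W_j\prod_i\phi_{j-1}^{(i)}\prod_i\frac{y_{j-1}^{(i)}}{y_k^{(i)}}\Big)^{1/d}.$$

Now use $\prod_i\phi_l^{(i)}\ge\det\Phi_l$ from (F2) together with (11), and multiply by $(\det J_k)^{1/d}$. □

*Proof of Theorem 1.* Fix positive weights $p_0,\dots,p_k$ with sum one. We show that

$$\mathrm{Ent}(x_k)\ge\sum_{j=0}^kp_j\Big[\frac d2\log\frac{2\pi e\,\sigma_j^2}{p_j}+\mathbb E\log W_j\Big].\tag{12}$$

Taking $p_j$ proportional to the $j$-th term of (3) then proves the theorem. Put $\bar p_l=p_0+\dots+p_l$ and $t_l=p_l/\bar p_{l-1}$ for $l\ge1$. Let $q_l$ be the density of $\varepsilon_l$. The hypotheses on $DF_l$ ensure that each $x_l$ has a finite second moment and each $\log W_j$ is bounded.

**Step 1: the conditioning.** We define $G_1,\dots,G_k$ recursively. Write $\mathcal G_j$ for the $\sigma$-field generated by $G_1,\dots,G_j$, with $\mathcal G_0$ trivial. Let $T_j$ be the Brenier map from the conditional law of $x_j$ given $\mathcal G_j$ to $\mathcal N(0,t_{j+1}C_{j+1})$. Set

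$$Z_j=T_j(x_j),\qquad G_{j+1}=\varepsilon_{j+1}-Z_j.$$

Step 2 verifies that (F4) applies at each stage.

The conditional law of $Z_j$ given $\mathcal G_j$ is a fixed Gaussian, so $Z_j$ is independent of $\mathcal G_j$. Both are determined by $\varepsilon_0,\dots,\varepsilon_j$, so $\varepsilon_{j+1}$ is independent of the pair. It follows that the $G_l$ are independent, and that the density $\tilde q_l$ of $G_l$ is the convolution of $q_l$ with $\mathcal N(0,t_lC_l)$. By (F3),

$$I_l:=\mathrm{Ent}(G_l)-\mathrm{Ent}(\varepsilon_l)\le\tfrac d2\log(1+t_l).\tag{13}$$

Substituting $\varepsilon_{l+1}=G_{l+1}+T_l(x_l)$ in (2) gives $x_j=X_j(x_0)$, where $X_0$ is the identity and

$$X_{l+1}=(F_l+T_l)\circ X_l-\sum_{i<l}c_{li}X_i+G_{l+1}.$$

The map $X_j$ is determined by $\mathcal G_j$. Given $x_0$ and $\mathcal G_{l-1}$, the vector $G_l$ is a translate of $\varepsilon_l$. By Bayes' formula, the conditional density of $x_0$ given $\mathcal G_j$ is

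$$\pi_j(x)=q_0(x)\prod_{l=1}^j\frac{q_l\big(G_l+T_{l-1}(X_{l-1}(x))\big)}{\tilde q_l(G_l)}.\tag{14}$$

**Step 2: $X_j$ is a diffeomorphism.** Suppose $T_0,\dots,T_{j-1}$ have the properties in (F4). Then $X_j\in C^{1,1/2}_{\rm loc}$, and $\pi_j$ is positive and locally Lipschitz. The Jacobians $J_l=DX_l$ obey (8) with $B_l=DF_l+DT_l$, evaluated at $X_l$. Lemma 2, with $j$ in place of $k$, gives $\det J_j>0$.

Each map $F_l+T_l$ is continuous and $\mu_l$-strongly monotone, so it has a $1/\mu_l$-Lipschitz inverse on $\mathbb R^d$. Solving $X_j(x'_0)=y$ is equivalent to solving

$$x'_l=(F_l+T_l)^{-1}\Big(x'_{l+1}+\sum_{i<l}c_{li}x'_i-G_{l+1}\Big),\quad 0\le l<j,$$

with $x'_j=y$ held fixed. By (10), the right side is a strict contraction in $(x'_0,\dots,x'_{j-1})$ for the norm $\max_l\|x'_l\|/u_l$. There is exactly one solution for each $y$, so $X_j$ is a diffeomorphism of $\mathbb R^d$.

Hence, given $\mathcal G_j$, the vector $x_j$ has a positive, locally $\frac12$-Hölder density $\rho_j$, and

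$$\rho_j(x_j)\det J_j=\pi_j(x_0).\tag{15}$$

Its conditional second moment is almost surely finite. So (F4) applies to $T_j$, which completes the induction.

**Step 3: the entropy.** At the actual point $x_0$, the $l$-th numerator in (14) equals $q_l(\varepsilon_l)$. Therefore $\log\pi_j(x_0)$ is integrable, and

$$E_j:=-\mathbb E\log\pi_j(x_0)=\mathrm{Ent}(\varepsilon_0)-\sum_{l=1}^jI_l.$$

Put $\Phi_j=DT_j(x_j)$. By the change of variables formula, $\rho_j(x_j)/\det\Phi_j$ is the Gaussian density of $Z_j$ evaluated at $Z_j$. With (15), this gives

$$\mathbb E\log(\det\Phi_j\det J_j)=\mathrm{Ent}(Z_j)-E_j.$$

Lemma 2 with $A_l=DF_l(x_l)$, and concavity of the logarithm, give

$$\log\det J_k\ge\sum_{j=0}^kp_j(\log W_j-d\log p_j)+\sum_{j=1}^kp_j\log(\det\Phi_{j-1}\det J_{j-1}).$$

The right side is integrable. Conditioning does not increase entropy, so (15) yields $\mathrm{Ent}(x_k)\ge E_k+\mathbb E\log\det J_k$. We also have

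$$E_k-\sum_{j=1}^kp_jE_{j-1}=p_0\mathrm{Ent}(\varepsilon_0)-\sum_{l=1}^k\bar p_lI_l.$$

Combining these,

$$\mathrm{Ent}(x_k)\ge p_0\mathrm{Ent}(\varepsilon_0)+\sum_{l=1}^k\big[p_l\mathrm{Ent}(Z_{l-1})-\bar p_lI_l\big]+\sum_{j=0}^kp_j(\mathbb E\log W_j-d\log p_j).$$

Insert (13), the bound $\mathrm{Ent}(\varepsilon_0)\ge\frac d2\log(2\pi e\sigma_0^2)$, and the value $\mathrm{Ent}(Z_{l-1})=\frac d2\log(2\pi e\sigma_l^2t_l)$. Since $1+t_l=\bar p_l/\bar p_{l-1}$, the terms containing $t_l$ telescope:

$$\sum_{l=1}^k\big[p_l\log t_l-\bar p_l\log(1+t_l)\big]=\sum_{l=1}^k\big[p_l\log p_l+\bar p_{l-1}\log\bar p_{l-1}-\bar p_l\log\bar p_l\big]=\sum_{l=0}^kp_l\log p_l.$$

This proves (12). □

### 9.2 Proof of Lemma 1

Put $\varsigma=\sqrt{\nu\beta}$, so that $b=\gamma\varsigma^2$ and $\eta L=\gamma\vartheta(1-\varsigma)^2$. The polynomial

$$\zeta^2-\big(1+\varsigma^2-\vartheta(1-\varsigma)^2\big)\zeta+\varsigma^2$$

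has discriminant $(1-\varsigma)^2(1-\vartheta)\big[(1+\varsigma)^2-\vartheta(1-\varsigma)^2\big]$ and is nonnegative at $\zeta=1$. Its roots have positive sum and product $\varsigma^2<1$. They therefore satisfy

$$0\le\zeta_2<\zeta_1\le1,\qquad \zeta_1-\zeta_2\ge(1-\nu\beta)(1-\vartheta).$$

At curvature $L$, scalar QHM is the linear map

$$(y,\bar y)\mapsto\big((1+b-\eta L)y-b\bar y,\ \gamma y+(1-\gamma)\bar y\big).$$

It has eigenvectors $(\zeta_i,1)$ with eigenvalues $r_i=1-\gamma+\gamma\zeta_i\ge\zeta_i$. The matrix $M=M((\chi_l-\eta L)_l)$ acts by

$$(My)_i=(1+b-\eta L)y_i-b\bar y_i-y_{i+1},$$

where $\bar y_0=y_0$ and the term $y_k$ is omitted. For a nonnegative sequence $y$, starting the average at $y_0/\zeta_1\ge y_0$ and restoring $y_k$ can only decrease these expressions.

It follows that $y_i=r_1^i$ satisfies $My\ge0$. The same sequence, built for a slightly larger value of $L$, satisfies $My>0$. So $M$ is an M-matrix and $s=0$.

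Now fix $l$ and take

$$y_i=r_1^{\,i-l}\quad(i\le l),\qquad y_i=\frac{r_1\zeta_2}{\zeta_1}\,r_2^{\,i-l-1}\quad(i>l),$$

with $0^0=1$. If the average starts at $y_0/\zeta_1$, then $(y_i,\bar y_i)$ is a multiple of $(\zeta_1,1)$ for $i\le l$ and of $(\zeta_2,1)$ for $i>l$. The recursion then holds at every step except $l$, where the defect is $r_1(1-\zeta_2/\zeta_1)\ge\zeta_1-\zeta_2$. Thus

$$My\ge(1-\nu\beta)(1-\vartheta)\,\mathbf e_l,$$

where $\mathbf e_l$ is the $l$-th unit vector.

Let $M'$ be the submatrix of $M((\chi_i-\eta h_i)_i)$ on the indices $j,\dots,k-1$. The last inequality persists for $M'$ and the restriction of $y$, because we only raise the diagonal and drop nonpositive terms. Multiply it by $M'^{-1}\ge0$ and use $y_l=1$. This gives

$$0\le(M'^{-1})_{ll}\le\frac1{(1-\nu\beta)(1-\vartheta)}.$$

Finally, $w_j(h)=\det M'$, so $-\partial\log w_j/\partial h_l=\eta\,(M'^{-1})_{ll}$. □

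### 9.3 Proof of Theorem 2 and Its Corollaries

*Proof of Theorem 2.* Put $\varepsilon_0=\theta_0$ and $\varepsilon_j=-\eta\xi_{j-1}$ for $j\ge1$. These vectors are regular with $C_0=\sigma_0^2I$ and $C_j=\eta^2\Sigma/n_b$.

Condition on $S$, on all the $f_j$, and on $\varepsilon_0,\dots,\varepsilon_{s-1}$. Then $\theta_s$ is a translate of $\varepsilon_s$. By (1), the iterates $\theta_s,\dots,\theta_k$ follow (2) with

$$F_l(x)=\chi_lx-\eta\nabla f_l(x)-\sum_{i<s}c_{li}\theta_i,\qquad DF_l\succeq(\chi_l-\eta L)I.$$

The vector $(\chi_l-\eta L)_{s\le l<k}$ is admissible by the definition of $s$. The eigenvalues of $DF_l(\theta_l)$ are $\chi_l-\eta\lambda_i(H_l)$, and their order is reversed in the same way for every $l$. Thus (12) applies on the indices $s,\dots,k$, with $W_j=\prod_iw_j(h^{(i)})$. If $s=k$, it is just the first part of (F3).

Average (12) over the conditioning with $S$ fixed, and use that conditioning does not increase entropy. Choosing $p_j$ proportional to the $j$-th term of $V_k$ gives $N(\theta_k)\ge V_k$. Monotonicity of the minors in (F1) gives $w_j(h^{(i)})\ge w_j(L)$ for $j\ge s$, so $V_k\ge V_k^*$. The identity

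$$KL(Q_k\|P)=\frac{\mathbb E\|\theta_k-\theta_P\|^2}{2\lambda_0}+\frac d2\log(2\pi\lambda_0)-\mathrm{Ent}(\theta_k)$$

now gives (4), and (F5) gives (5). □

*Proof of Corollary 4.1.* Raise each $h_l$ to $\max(h_l,a)$, which does not increase $w_j$, and then integrate the bound of Lemma 1. This gives

$$\log w_j(h)\ge\log w_j(a)-\frac{\alpha}{1-\vartheta}\sum_{l=j}^{k-1}(h_l-a)_+.$$

Apply this to $h=h^{(i)}$, sum over $i$ and take expectations to obtain (6).

At zero curvature, a unit gradient impulse displaces the iterate by $\alpha(1-\nu\beta^{t+1})$ after $t+1$ steps. So $\eta w_{k-t}(0)=\alpha(1-\nu\beta^{t+1})$ for $t<k$, which gives (7). □

*Proof of Corollary 5.1.* Let $\bar t=v_k^{-1}\sum_j(k-j)\sigma_j^2w_j(a)^2$. By (6) and Jensen's inequality,

$$\frac d2\log\frac{v_k}{V_k}\le\frac{\alpha\tau\,\bar t}{1-\vartheta}.$$

It suffices to prove $\bar t\le16/(\alpha a)$. This is clear if $k\le2/(\alpha a)$, so assume $k>2/(\alpha a)$.

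The impulse response $U_t=\eta w_{k-t}(a)$ does not depend on $k$ as long as $k>t$, so it is defined for all $t\ge0$. Comparison with zero curvature gives $0<U_t\le\alpha$. Regarding the curvature term as a feedback input to the zero-curvature system gives, for $0<x<1$,

$$\sum_{t\ge0}U_tx^{t+1}=\frac{\Gamma(x)}{1+a\Gamma(x)},\qquad \Gamma(x)=\alpha\sum_{t\ge0}(1-\nu\beta^{t+1})x^{t+1}.$$

Since $\Gamma(x)\sim\alpha/(1-x)$ as $x\uparrow1$, monotone convergence yields

$$\sum_tU_t=\frac1a,\qquad\sum_t(t+1)U_t=\frac1{\alpha a^2}.$$

Subtracting $1$ from the scalar trajectory started at $1$ produces a trajectory started at $0$ with constant gradient input $a$. Hence $w_0(a)=1-a\sum_{t<k}U_t=a\sum_{t\ge k}U_t$. In particular, $w_0(a)\le1$ and $kw_0(a)\le1/(\alpha a)$. Therefore

$$v_k\bar t\le\sigma^2\alpha\sum_ttU_t+\frac{\sigma_0^2}{\alpha a}\le\frac{2\sigma^2}{a^2}.$$

By Markov's inequality, the terms $U_t$ with $t+1\le2/(\alpha a)$ sum to at least $1/(2a)$. Cauchy–Schwarz then gives $v_k\ge\alpha\sigma^2/(8a)$, so $\bar t\le16/(\alpha a)$. □

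### 9.4 Proof of Theorem 3

**Step 1: curvatures that erase the early noise.** We find $h$ with entries at most $L$ such that every $w_j(h)$ is positive and $v=\sum_{j=0}^k\sigma_j^2w_j(h)^2$ is arbitrarily close to $V_k^*$.

Take $h_l=L$ for $l\ge s$, so that $w_j(h)=w_j(L)$ for $j\ge s$. If $s=0$, we are done. Otherwise we use the identity

$$w_j=(\chi_j-\eta h_j)\,w_{j+1}-\sum_{j<l<k}c_{lj}\,w_{l+1},$$

which follows from (2) by linearity. For $j=s-1$ and $h_j=L$, the right side is nonpositive by minimality of $s$. Lowering $h_{s-1}$ therefore makes $w_{s-1}$ equal to any prescribed $\epsilon'>0$.

For each smaller $j$ in turn, the right side at $h_j=L$ is at most $2w_{j+1}$. So some $h_j\le L$ gives $w_j=2w_{j+1}$. As $\epsilon'\to0$, we get $v\to V_k^*$.

**Step 2: one objective realizes these curvatures.** Let $0=y_0<y_1<\dots<y_k$ be the noiseless scalar QHM trajectory under the constant gradient $-1$.

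For $l<k$, choose a smooth even function $\psi_l\le L$ that equals $h_l$ near $0$ and has integral zero. Since $L>0$, this is possible with arbitrarily small support. Take the supports of the functions $\psi_l(\cdot-y_l)$ to be disjoint. Define $\varphi$ by $\varphi''=\sum_l\psi_l(\cdot-y_l)$, with $\varphi'=-1$ to the left of all supports. Then $\varphi''$ is bounded and at most $L$, and $\varphi'(y)=-1+h_l(y-y_l)$ near $y_l$.

Take data $z\sim\mathcal N(0,I_d)$, initialization $\theta_0\sim\mathcal N(0,\sigma_0^2I)$, and the training loss

$$f(\theta;z)=\Lambda^2\sum_{i=1}^d\varphi(\theta^i/\Lambda)-\kappa\langle z,\theta\rangle.$$

Its Hessian is at most $LI$ and is bounded uniformly in $\Lambda$. Let $\bar z$ be the sample mean, and put $D_l=\theta_l-\Lambda y_l\mathbf 1$.

With probability tending to one as $\Lambda\to\infty$, the deviations $D_l$ follow linear QHM with gradients $h_lD_l-\kappa\bar z+\xi_l$. Uniformly in $\Lambda$, their norms are at most a constant times $\|\theta_0\|+\|\bar z\|+\sum_{l<k}\|\xi_l\|$. Hence $D_k$ converges in $L^2$ to

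$$\kappa'\bar z+\sqrt v\,Z,\qquad \kappa'=\kappa\eta\sum_{j=1}^kw_j(h),$$

and equals this vector with probability tending to one. Here $Z$ is standard Gaussian and independent of $S$. Taking $\kappa=0$ and using $N(\theta_k)\le\mathbb E\|D_k\|^2/d$ proves (a).

**Step 3: the generalization gap.** Choose $\kappa>0$ so that $\kappa'^2/n=2Kv/d$, and take the prior $P=\mathcal N(\Lambda y_k\mathbf 1,V_k^*I)$. As $\Lambda\to\infty$,

$$\mathbb E_S\,\mathcal K_k^*\to\frac d2\Big(\frac v{V_k^*}-1\Big)+K\frac v{V_k^*}.\tag{16}$$

Put $m=\sqrt{2K/n}$ and $Y(\theta)=(\theta-\Lambda y_k\mathbf 1)/\sqrt{v+\kappa'^2/n}$. Define

$$\mathrm{err}(\theta,z)=\mathbb 1\big\{\langle Y(\theta),z\rangle\le m\sqrt d/2\big\}.$$

In the limit $\Lambda\to\infty$, the coordinates of $Y(\theta_k)$ and of a training point form i.i.d. pairs of standard Gaussians with correlation $m/\sqrt{d+2K}$. This correlation does not depend on $h$.

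As $d\to\infty$, the statistic $\langle Y(\theta_k),z\rangle/\sqrt d$ therefore tends in law to $\mathcal N(m,1)$ for a training point, and to $\mathcal N(0,1)$ for a fresh point. The expected gap tends to

$$\Pr\big(|\mathcal N(0,1)|\le m/2\big)=\operatorname{erf}\big(\sqrt{K/(4n)}\big).$$

Choose $d$ large, then $h$ so that the limit in (16) is below $K+\epsilon/2$, and finally $\Lambda$ large. This proves (b). □
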